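# A Short Convergence Proof for Federated Learning with Dynamic Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem for FedDyn (Acar et al., 2021), covering strongly convex, convex and nonconvex losses under partial participation. The proof measures the state of the algorithm against a reference point that is left free, and describes a round by one orthogonal decomposition. Fixing the reference at a minimizer proves both convex cases at once. Minimizing over the reference proves the nonconvex case, with no estimate of how stale the device models have become. All three bounds are recovered, with constants no larger than the original ones and for a wider range of the regularization parameter.

## 1 Introduction

Acar et al. (2021) introduced FedDyn, a method that minimizes the average of $m$ device losses while contacting only $P$ devices per round. Their main theorem gives three guarantees after $T$ rounds, none of which assumes that the losses are similar. First, strongly convex losses are minimized at a linear rate. Second, convex losses are minimized at rate $O(\frac1T\sqrt{m/P})$. Third, for nonconvex losses the squared gradient norm decays at rate $O(\frac1T\frac mP)$.

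*A Moving Target.* Each device stores the gradient from its last active round, and a proof must control the error in these stored gradients. For convex losses the error can be measured at a fixed minimizer. For nonconvex losses the original proof compares each device with the current average model. That model moves, and its movement is correlated with the choice of devices. The result is a system of recursions for local drift, staleness and the movement of the average, which must be balanced against one another.

*A Free Reference Point.* We measure the error at an arbitrary point $u$, chosen before the devices are sampled. Two elementary inequalities then describe a round for every $u$, with or without convexity. In the nonconvex case we take the best $u$ for the current state. Choosing it again after the round can only lower the potential, so its movement never has to be estimated.

**Contributions.**

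- We prove the whole theorem from three short lemmas and one error function. The only analytic tools are Jensen's inequality, Cauchy–Schwarz and the quadratic bounds for smooth and strongly convex functions.
- We also recover the explicit bounds behind the theorem. For nonconvex losses, the required regularization drops from order $Lm/P$ to order $L(m/P)^{2/3}$.

**Related Work.** FedDyn is equivalent to a minibatch version of Point-SAGA (Defazio, 2016), as noted by Dai & Yan (2026). The closest proof to ours is the short analysis of that method by Condat & Richtárik (2024). Our Lemma 2 is their expansion and sampling calculation, with the minimizer replaced by an arbitrary point. They treat strongly convex losses only, and there they obtain an accelerated rate for the iterates, which we do not improve. Potentials that add a squared distance to the errors of stored gradients appear in Hofmann et al. (2015) and Defazio (2016). The virtual device updates we use are those of Acar et al. (2021).

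Another line of work extends the setting. Traoré et al. (2023) prove $O(1/T)$ convex rates for related single-sample proximal methods. Dai & Yan (2026) prove linear convergence of FedDyn when the losses are convex and only their average is strongly convex, using a potential of the same form at the minimizer. Dai, Pan & Yan (2026) analyze an inexact, composite extension in three separate theorems. Their convex and nonconvex rates concern the server model, and their nonconvex theorem requires regularization of order $Lm/P$.

Lastly, reusing the current proximal point to bound the next value of a Moreau envelope is an idea we take from Davis & Drusvyatskiy (2019). What we add is to put the stored gradients inside the minimization, which removes the staleness recursion. The exponent $2/3$ is familiar from nonconvex SAGA (Reddi et al., 2016) and is stated for SCAFFOLD by Karimireddy et al. (2020).

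## 2 Method

The goal is to minimize $\ell=\frac1m\sum_{k=1}^mL_k$ over $\mathbb R^d$. Each $L_k$ is $L$-smooth, meaning that $\nabla L_k$ is $L$-Lipschitz, with $L>0$. We assume that $\ell_*=\inf\ell$ is finite and, in the convex cases, attained at a point $\theta_*$. Write
$$p=\frac Pm,\qquad \sigma^2(u)=\frac1m\sum_{k=1}^m\|\nabla L_k(u)\|^2 .$$

> **Algorithm 1: FedDyn (Acar et al., 2021).**
>
> **Input:** $\alpha>0$, $\gamma^0=\theta^0$, $h^0=0$, and $g_k^0=\nabla L_k(\theta_k^0)=0$.
>
> For $t=1,2,\dots,T$:
>
> 1. Draw a uniform subset $\mathcal P_t\subseteq[m]$ of size $P$, independently of the past.
> 2. For $k\in\mathcal P_t$, set $\theta_k^t=\arg\min_\theta\big[L_k(\theta)-\langle g_k^{t-1},\theta\rangle+\frac\alpha2\|\theta-\theta^{t-1}\|^2\big]$ and $g_k^t=g_k^{t-1}-\alpha(\theta_k^t-\theta^{t-1})$. Other devices keep their variables.
> 3. Set $h^t=h^{t-1}-\frac\alpha m\sum_{k\in\mathcal P_t}(\theta_k^t-\theta^{t-1})$.
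> 4. Set $\gamma^t=\frac1P\sum_{k\in\mathcal P_t}\theta_k^t$ and $\theta^t=\gamma^t-h^t/\alpha$.

We always have $\alpha>L$, so each device problem has a unique solution.

*Key Property.* By induction, $h^t=\frac1m\sum_kg_k^t$. Let $x_k$ be the model that device $k$ would return if it were selected in round $t+1$. It does not depend on $\mathcal P_{t+1}$, and its optimality condition is
$$x_k+\tfrac1\alpha\nabla L_k(x_k)=\gamma^t+\tfrac1\alpha(g_k^t-h^t).\tag{1}$$
A selected device therefore stores $g_k^{t+1}=\nabla L_k(x_k)$. The corrections $g_k^t-h^t$ sum to zero, so they are orthogonal, on average over devices, to any vector common to all devices. This is why the reference point can be left free.

### 2.1 Convergence Analysis

**Theorem 1** (Acar et al., 2021). *For a suitable $\alpha$ and every $T\ge1$, Algorithm 1 has the following guarantees, with absolute implied constants.*

- *If every $L_k$ is $\mu$-strongly convex, then*
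$$E\Big[\ell\Big(\frac1R\sum_{t=0}^{T-1}r^t\gamma^t\Big)-\ell_*\Big]=O\Big(\frac1{r^T}\Big(\beta\|\theta^0-\theta_*\|^2+\frac mP\frac{\sigma^2(\theta_*)}{\beta}\Big)\Big).$$
- *If every $L_k$ is convex, then*
$$E\Big[\ell\Big(\frac1T\sum_{t=0}^{T-1}\gamma^t\Big)-\ell_*\Big]=O\Big(\frac1T\sqrt{\frac mP}\Big(L\|\theta^0-\theta_*\|^2+\frac{\sigma^2(\theta_*)}L\Big)\Big).$$
- *Without convexity,*
$$E\|\nabla\ell(\overline\gamma_T)\|^2=O\Big(\frac1T\Big(L\frac mP\big(\ell(\theta^0)-\ell_*\big)+\frac{L^2}m\sum_{k=1}^m\|\theta_k^0-\theta^0\|^2\Big)\Big).$$

*Here $r=1+\mu/\alpha$, $R=\sum_{t=0}^{T-1}r^t$, $\beta=\max(5\frac mP\mu,30L)$, and $\overline\gamma_T$ is drawn uniformly from $\gamma^0,\dots,\gamma^{T-1}$.*

Appendix A proves the theorem for the original choices of $\alpha$, namely $\beta$, $30L\sqrt{m/P}$ and $30Lm/P$ respectively.

**This Proof vs. Earlier Proofs.** The original argument has twelve lemmas. In each regime it combines four inequalities, using multipliers that are rational functions of the problem parameters. Here the error function has the same weight $2/p$ in every regime, after scaling $\alpha$ to one, and the convex case is the strongly convex case with $\mu=0$. We never estimate $\gamma^{t+1}-\gamma^t$, $h^t$ or $\theta_k^t-\gamma^t$. Relative to Condat & Richtárik (2024), the same basic calculation now yields all three regimes.

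The table compares the explicit bounds in Theorems 2–4 of Acar et al. (2021) with Theorems 2 and 3 below. Each pair lists the numerical coefficients of the two terms in the bound.

| Losses | Original lower bound on $\alpha$ | Coefficients | Our lower bound on $\alpha$ | Coefficients |
|---|---|---|---|---|
| Strongly convex | $\max(5\mu/p,30L)$ | $20,\ 400$ | $4\max(\mu/p,L)$ | $2,\ 4$ |
| Convex | $25L$ | $10,\ 100$ | $4L$ | $2,\ 4$ |
| Nonconvex | $20L/p$ | $3,\ 30$ | $9L/p^{2/3}$ | $3,\ 12$ |

## 3 Conclusion

All three guarantees for FedDyn follow from one orthogonal decomposition, which holds at every reference point because the device corrections sum to zero. A fixed reference gives the convex rates. A reference chosen by minimization gives the nonconvex rate and permits weaker regularization.

## Appendix A: Proof

**Scaling.** Dividing all $L_k$, $g_k^t$ and $h^t$ by $\alpha$ gives a run of Algorithm 1 with parameter $1$ and the same models. It replaces $L,\mu$ by $L/\alpha,\mu/\alpha$, and divides both sides of the bounds in Theorems 2 and 3 by $\alpha$ and $\alpha^2$ respectively. We therefore state these theorems for general $\alpha$, and take $\alpha=1$ in all lemmas and proofs.

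**Notation.** For families $a=(a_k)_{k\in[m]}$ and $b=(b_k)_{k\in[m]}$ of vectors, put $\langle a,b\rangle=\frac1m\sum_k\langle a_k,b_k\rangle$ and $\|a\|^2=\langle a,a\rangle$. A single vector is identified with the constant family, which has the same norm. Let $E_t$ denote expectation given the first $t$ rounds. There are finitely many such histories, so no questions of integrability or measurability arise.

The error function used throughout is
$$V_t(u)=\|\gamma^t-u\|^2+\frac2p\cdot\frac1m\sum_{k=1}^m\|g_k^t-\nabla L_k(u)\|^2 .$$

### A.1 Convex and Strongly Convex Analysis

**Theorem 2.** *Let every $L_k$ be $L$-smooth and $\mu$-strongly convex, where $\mu=0$ is allowed. If $\alpha\ge4\max(\mu/p,L)$, then*
$$E\Big[\ell\Big(\frac1R\sum_{t=0}^{T-1}r^t\gamma^t\Big)-\ell_*\Big]\le\frac1R\Big(2\alpha\|\theta^0-\theta_*\|^2+\frac{4}{p\alpha}\sigma^2(\theta_*)\Big).$$

The first part of Theorem 1 follows with $\alpha=\beta$, since then $R\ge r^{T-1}\ge\frac56r^T$. The second follows with $\mu=0$ and $\alpha=30L/\sqrt p$, since then $r=1$ and $R=T$.

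Theorem 2 reduces to a bound on the progress made in one round.

**Lemma 1.** *Under the assumptions of Theorem 2 with $\alpha=1$,*
$$r\,E_tV_{t+1}(\theta_*)\le V_t(\theta_*)-\tfrac12\big(\ell(\gamma^t)-\ell_*\big).$$

Indeed, multiplying by $2r^t$, taking expectations and summing gives
$$\sum_{t=0}^{T-1}r^tE[\ell(\gamma^t)-\ell_*]\le2V_0(\theta_*)=2\|\theta^0-\theta_*\|^2+\frac4p\sigma^2(\theta_*).$$
Dividing by $R$ and applying Jensen's inequality proves Theorem 2. ∎

The next lemma contains all that we need about a round. It uses no convexity.

**Lemma 2.** *Let $\alpha=1>L$, let $x$ be as in (1), and let $u$ be any point determined by the first $t$ rounds. Define the old and new gradient errors*
$$e_k=g_k^t-\nabla L_k(u),\qquad\delta_k=\nabla L_k(x_k)-\nabla L_k(u),$$
*and let $\bar e=\frac1m\sum_ke_k$. Then*
$$x-u+\delta=\big(\gamma^t-u-\nabla\ell(u)\big)+(e-\bar e),\tag{2}$$
$$\|x-u+\delta\|^2\le\|\gamma^t-u-\nabla\ell(u)\|^2+\|e\|^2,\tag{3}$$
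$$E_tV_{t+1}(u)\le\|x-u\|^2+2\|\delta\|^2+\big(\tfrac2p-2\big)\|e\|^2.\tag{4}$$

*Proof.* Subtract $u+\nabla L_k(u)$ from (1) and use $\bar e=h^t-\nabla\ell(u)$ to get (2). The two terms on its right are orthogonal, and $\|e-\bar e\|\le\|e\|$, which gives (3).

Each device is selected with probability $p$. Hence the right side of Jensen's inequality $\|\gamma^{t+1}-u\|^2\le\frac1P\sum_{k\in\mathcal P_{t+1}}\|x_k-u\|^2$ has conditional mean $\|x-u\|^2$. Also, $g_k^{t+1}-\nabla L_k(u)$ equals $\delta_k$ with probability $p$ and $e_k$ otherwise. This gives (4). ∎

**Proof of Lemma 1.** Here $L\le\frac14$ and $\mu\le\frac p4$. Take $u=\theta_*$, so that $\nabla\ell(u)=0$, and set
$$f_k(\theta)=L_k(\theta)-L_k(u)-\langle\nabla L_k(u),\theta-u\rangle,\qquad F=\frac1m\sum_kf_k(x_k).$$
The functions $f_k$ are nonnegative, $\frac14$-smooth and $\mu$-strongly convex. They vanish at $u$, their average is $\ell-\ell_*$, and $\nabla f_k(x_k)=\delta_k$. Expand $f_k$ around $x_k$, using the lower quadratic bound at $u$ and the upper quadratic bound at $x_k-4\delta_k$ and at $\gamma^t$. Averaging over $k$ gives, in that order,
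$$\langle\delta,x-u\rangle\ge F+\tfrac\mu2\|x-u\|^2,\tag{5}$$
$$0\le F-2\|\delta\|^2,\tag{6}$$
$$\ell(\gamma^t)-\ell_*\le F+\langle\delta,\gamma^t-x\rangle+\tfrac18\|\gamma^t-x\|^2.\tag{7}$$

By (2), $\|\gamma^t-x\|\le\|\delta\|+\|e\|$. So the right side of (7) is at most $F+\frac74\|\delta\|^2+\frac34\|e\|^2$, which is at most $2F+\|e\|^2$ by (6). Using this for one copy of $F$ and (6) for the other,
$$2F\ge\tfrac12\big(\ell(\gamma^t)-\ell_*-\|e\|^2\big)+2\|\delta\|^2 .$$
Expand the left side of (3), and insert (5) and then this bound:
$$r\|x-u\|^2+3\|\delta\|^2\le\|\gamma^t-u\|^2+\tfrac32\|e\|^2-\tfrac12\big(\ell(\gamma^t)-\ell_*\big).$$
Since $r\le1+\frac p4$, multiplying (4) by $r$ gives
$$r\,E_tV_{t+1}(u)\le r\|x-u\|^2+3\|\delta\|^2+\big(\tfrac2p-\tfrac32\big)\|e\|^2 .$$
Adding the last two inequalities proves the lemma. ∎

### A.2 Nonconvex Analysis

**Theorem 3.** *Let every $L_k$ be $L$-smooth. If $\alpha\ge9L/p^{2/3}$, then*
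$$\frac1T\sum_{t=0}^{T-1}E\|\nabla\ell(\gamma^t)\|^2\le\frac1T\Big(3\alpha\big(\ell(\theta^0)-\ell_*\big)+\frac{12L}{p\alpha}\sigma^2(\theta^0)\Big).$$

The third part of Theorem 1 follows with $\alpha=30L/p$, because the input condition $\nabla L_k(\theta_k^0)=0$ gives $\sigma^2(\theta^0)\le\frac{L^2}m\sum_k\|\theta_k^0-\theta^0\|^2$. This is our only use of the points $\theta_k^0$. Theorems 2 and 3 need only that the stored vectors start at zero.

For the proof, again with $\alpha=1$, we minimize over the reference point:
$$\Phi_t=\min_u\big[\ell(u)+2L\,V_t(u)\big].$$
The minimum is attained, because the bracket is continuous and at least $\ell_*+2L\|\gamma^t-u\|^2$.

**Lemma 3.** *Under the assumptions of Theorem 3 with $\alpha=1$,*
$$E_t\Phi_{t+1}\le\Phi_t-\tfrac13\|\nabla\ell(\gamma^t)\|^2 .$$

We have $\Phi_T\ge\ell_*$, and the choice $u=\theta^0$ shows that $\Phi_0\le\ell(\theta^0)+\frac{4L}p\sigma^2(\theta^0)$. Taking expectations in Lemma 3 and summing therefore proves Theorem 3. ∎

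**Proof of Lemma 3.** Here $L^3\le p^2/729$, and in particular $L\le\frac19$. Let $u$ attain $\Phi_t$, take $e$ and $\delta$ from Lemma 2, and write
$$w=\gamma^t-u,\qquad q=\nabla\ell(u),\qquad\xi=q-4Lw .$$

The vector $\xi$ is the gradient at $u$ of $\ell+2L\|\gamma^t-\cdot\|^2$. The remaining term of $\ell+2LV_t$ equals $\frac{4L}p\|e\|^2$ at $u$, and by smoothness it is at most $\frac{4L}p(\|e\|+sL\|\xi\|)^2$ at $u-s\xi$, for $s>0$. Minimality of $u$ thus gives
$$0\le-s\|\xi\|^2+\frac{8L^2}p\,s\,\|e\|\|\xi\|+O(s^2).$$
Dividing by $s$ and letting $s\downarrow0$ shows that $\|\xi\|\le\frac{8L^2}p\|e\|$. Hence
$$\frac{\|\xi\|^2}{4L}\le\frac{16L^3}{p^2}\|e\|^2\le\frac13\|e\|^2.\tag{8}$$

Next, $\|\delta\|\le L\|x-u\|$ and $(1-3L)(1+2L^2)\le(1-L)^2$, so
$$(1-3L)\big(\|x-u\|^2+2\|\delta\|^2\big)\le(1-L)^2\|x-u\|^2\le\|x-u+\delta\|^2 .$$
Combining this with (3), (4) and $V_t(u)=\|w\|^2+\frac2p\|e\|^2$ gives
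$$
\begin{aligned}
(1-3L)\big(E_tV_{t+1}(u)-V_t(u)\big)
&\le\|w-q\|^2-(1-3L)\|w\|^2-(1-6L)\|e\|^2\\
&=-L\|w\|^2-\frac{1-4L}{4L}\|q\|^2+\frac{\|\xi\|^2}{4L}-(1-6L)\|e\|^2\\
&\le-\frac{1-4L}{L}\Big(L^2\|w\|^2+\frac14\|q\|^2\Big)\\
&\le-\frac{1-4L}{5L}\|\nabla\ell(\gamma^t)\|^2 .
\end{aligned}
$$
The equality is checked by expanding $\|\xi\|^2=\|q-4Lw\|^2$. The third line uses (8) and $1-6L\ge\frac13$. The last uses $\|\nabla\ell(\gamma^t)\|\le L\|w\|+\|q\|$ and Cauchy–Schwarz.

Finally, the same $u$ is a candidate in the minimum defining $\Phi_{t+1}$, whichever devices are drawn. Since $L\le\frac19$,
$$E_t\Phi_{t+1}-\Phi_t\le2L\big(E_tV_{t+1}(u)-V_t(u)\big)\le-\frac{2(1-4L)}{5(1-3L)}\|\nabla\ell(\gamma^t)\|^2\le-\frac13\|\nabla\ell(\gamma^t)\|^2 .$$
This proves Lemma 3 and completes the proof of Theorem 1. ∎
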